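# Chord Mechanism: The Sharp Error of Mean Estimation on Convex Domains under Local Differential Privacy with Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms for numerical data under Local Differential Privacy (LDP) are compared by their worst-case noise variance. We determine the optimal variance to leading order on every convex body $K\subset\mathbb R^d$ when the budget $\epsilon$ is large. It is $V=A(K)(e^\epsilon-1)^{-2/(d+2)}$, where $A(K)$ comes from a one-parameter minimization. If $K$ has inradius $r$ and $\sqrt V\le r/20$, the formula has relative error at most $6\sqrt V/r$, in every dimension. An explicit unbiased mechanism, the **chord mechanism**, attains the bound. In the same range and to the same accuracy, $V/n$ is the minimax squared Euclidean error for the empirical mean of $n$ clients, even among biased and fully interactive protocols.

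We then study finite output spaces, for fixed $K$ as $\epsilon\to\infty$. Quantization followed by randomized response loses an exact factor. This factor is determined by the sphere-covering density without shared randomness, and by Zador's constant with it. For $d\ge2$ and small $\delta$, a variance within a factor $1+\delta$ of the optimum takes $\frac d{d+2}\log_2 e^\epsilon+\Theta(\log(1/\delta))$ bits per report.

## 1 Introduction

Devices often record several numerical values together, such as a position or a group of sensor readings. Under LDP, each client randomizes its record before sending it, and the server estimates the mean from the reports. The basic design question is how small the error can be for a given budget.

Existing mechanisms for a scalar differ in their output spaces. Duchi's mechanism [1] has two outputs and the Three-output mechanism [3] has three. Piecewise Mechanisms (PM) [2, 3] have a continuum. Baek and Chung [4] connect these designs through the N-output mechanism, which they optimize for each $N$. For vector data, their clients report one sampled attribute.

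Three questions remain. What is the optimal error for a whole vector? Can bias or interaction reduce it? How many outputs does a nearly optimal mechanism need? We address them for convex domains and large budgets, the regime in which the useful number of outputs grows.

The paper makes four contributions.

- **A sharp formula.** For every convex body with $\eta=\sqrt V/r\le1/20$, the optimal worst-case variance lies between $(1-5\eta)V$ and $(1+6\eta)V$. The constants do not depend on the dimension.
- **An explicit mechanism.** The chord mechanism attains this bound. It favors outputs in a ball whose size depends on the input. An identity about chords makes it exactly private and exactly unbiased.
- **A converse for all protocols.** Under the same condition, that identity also gives the lower bound $(1-5\eta)V/n$ for every protocol and every $n$.
- **The cost of $N$ outputs.** For fixed $K$ and $\epsilon\to\infty$, we find the exact loss of mechanisms built on randomized response. For $d\ge2$ we show that the required number of extra bits is of order $\log(1/\delta)$.

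## 2 Related Work

### 2.1 LDP for scalar data

The order $e^{-2\epsilon/3}$ is achieved by the staircase mechanism [7] and by PM-sub [3]. Finite-output mechanisms were optimized numerically in [4, 8]. A later version of [4] computes certified bounds on the scalar optimum from a grid [5]. Park, Yoon and Lee [6] find the optimum in closed form for $\epsilon\le0.712$, and ask about larger budgets, balls and cubes. Densities with two levels, like the one used here, are a standard form for optimal mechanisms [9].

### 2.2 LDP for vector data

Asi, Feldman and Talwar [11] prove that PrivUnit [10] is optimal on the sphere among unbiased non-interactive protocols. Their proof uses the fact that all points of the sphere are equivalent, which fails for a solid body. Optimal orders on the ball are known for $\epsilon\lesssim d$ [12, 13]. Shah et al. [14] compress PrivUnit to order $\epsilon$ bits using shared randomness. Disks of fixed radius have been used to estimate planar distributions [15]. To our knowledge, the leading constant on a general convex body had not been determined.

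### 2.3 Tools

We split a mechanism into an input-independent part and a remainder, as in the privacy blanket of [16]. Optimizing a density of output points is the method of high-resolution quantization [17, 18]. Section 5 also uses unbiased Delaunay rounding [19] and subtractive dithering [20]. Pairing the two ends of a chord is a classical device, familiar from Newton's shell theorem.

## 3 Preliminaries

### 3.1 Local Differential Privacy

The domain $K\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. Its volume is $|K|$ and its inradius is $r$. A mechanism $Q$ assigns a report distribution $Q_x$ to each $x\in K$.

**Definition 1.** A mechanism is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'\in K$.

Let $\omega$ be the volume of the unit ball in $\mathbb R^d$, and put
$$\lambda=e^\epsilon-1,\qquad h=\lambda^{-1/(d+2)},\qquad \gamma=\frac d{d+2}\,\omega^{-2/d}.$$
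For a measure or density $\mu$, write $q_\mu(x)=\int|y-x|^2\mu(\mathrm dy)$.

### 3.2 Mean estimation under LDP

For reports $Y\in\mathbb R^d$, let $J(Q)=\sup_{x\in K}\mathbb E[\,|Y-x|^2\mid x\,]$. The mechanism is unbiased if $\mathbb E[Y\mid x]=x$ on $K$. In that case $J(Q)$ is its worst-case noise variance.

In a general protocol, $n$ clients and a server exchange finitely many messages. Messages may be chosen adaptively, and a client may speak several times. The parties have public randomness and independent private randomness. The protocol is $\epsilon$-LDP if changing one input changes the probability of every transcript event by a factor of at most $e^\epsilon$. The estimate is any function of the transcript.

## 4 Chord Mechanism

### 4.1 Problem definition

Let $J^*$ be the infimum of $J(Q)$ over unbiased $\epsilon$-LDP mechanisms. Let
$$\mathcal R_n=\inf\ \sup_{x_1,\dots,x_n\in K}\mathbb E\Big|\hat x-\frac1n\sum_ix_i\Big|^2,$$
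where the infimum is over all $\epsilon$-LDP protocols and estimates. Averaging independent reports gives $n\mathcal R_n\le J^*$.

### 4.2 Problem formulation

The following picture motivates the formulation. Suppose every input produces $y$ with density at least $\rho(y)$. Privacy allows a further density $\lambda\rho(y)$. If a client places almost all of its probability this way in a small ball around $x$, the ball contributes about $\gamma(\lambda\rho(x))^{-2/d}$ to the variance. The common part contributes $q_\rho(x)$.

For $g>0$ and a positive integrable function $\rho$ on $K$, we therefore define
$$\Phi_g(\rho)=\sup_{x\in K}\big\{g\,\rho(x)^{-2/d}+q_\rho(x)\big\}.$$

For an open ball of center $m$ and radius $R$ that contains $K$, put
$$u(y)=R^2-|y-m|^2,\qquad I=\int_Ku^{-d/2},\qquad s^2=\frac1I\int_K|y-m|^2u^{-d/2}.$$
Call the ball *balanced* if $\int_K(y-m)u^{-d/2}=0$. Define
$$S(K)=\inf_{\text{balanced balls}}I^{2/(d+2)}(R^2+s^2).$$
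This quantity is translation invariant, and $S(cK)=c^2S(K)$.

Each $R$ has at most one balanced center. Indeed, such a center is a critical point of the strictly convex function $m\mapsto\int_K\psi(|y-m|^2)\,\mathrm dy$, where $\psi'(a)=(R^2-a)^{-d/2}$. Thus the infimum has one parameter, and $m=0$ if $K=-K$.

**Proposition 1.** *We have $\inf_\rho\Phi_g(\rho)=g^{d/(d+2)}S(K)$. For every larger number $v$, there are a balanced ball and $M>0$ such that $\rho=(g/(Mu))^{d/2}$ has mass $M$ on $K$, and*
$$Mu+q_\rho=v,\qquad MR^2\le v.$$

*Proof.* See Appendix A.1.

Taking $g=\gamma\lambda^{-2/d}$ gives the candidate optimum
$$V=A(K)\,h^2,\qquad A(K)=\gamma^{d/(d+2)}S(K).$$

**Challenges.** The favored ball changes size with the input. Its mass must nevertheless be the same for every input, or normalization would consume privacy budget. Its mean must be affine in the input, so that the server can remove the bias. The errors in the picture above must also be controlled uniformly in $d$.

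### 4.3 Analytical solution

The density $u^{-d/2}$ from Proposition 1 meets the first two requirements exactly. We place the origin at $m$.

**Lemma 1 (chord identity).** *Let $|z|<R$, and put $w(y)=|y-z|/\sqrt{u(y)}$ for $|y|<R$. Let $F:[0,\infty)\to[0,1]$ be nonincreasing, zero beyond $\sqrt\kappa$, and not almost everywhere zero. Then*
$$Z:=\int_{|y|<R}F(w(y))\,u(y)^{-d/2}\,\mathrm dy=d\,\omega\int_0^\infty\frac{F(w)\,w^{d-1}}{1+w^2}\,\mathrm dw,$$
*which does not depend on $z$. Let $Y$ have density $F(w)u^{-d/2}/Z$, and put $\tau=d\kappa/(d+2)$. Then*
$$\mathbb EY=(1-b)z,\qquad \mathbb E|Y-z|^2\le\tau\big(u(z)+4\kappa|z|^2\big),$$
*where $b=\frac2d\,\mathbb E\frac{w^2}{1+w^2}\in[0,2\tau]$ does not depend on $z$.*

*Proof.* See Appendix A.2.

**The mechanism.** Choose a convex body $K'\supset K$ and a balanced ball for $K'$, and let $u$ and $I$ refer to $K'$. Choose $0<\kappa\le1/4$ so that, for every $x\in K$, the Euclidean ball
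$$H(x)=\{y:|y-x|^2\le\kappa\,u(y)\}$$
lies in $K'$. Take $Z$ and $b$ from Lemma 1 with $F=\mathbf 1_{[0,\sqrt\kappa]}$, and put $t=\lambda Z/(I+\lambda Z)$. The client draws $Y$ from the density
$$f(y\mid x)=\frac{u(y)^{-d/2}}{I+\lambda Z}\times\begin{cases}e^\epsilon,&y\in H(x),\\ 1,&y\in K'\setminus H(x),\end{cases}$$
and reports $Y/(t(1-b))$.

**Theorem 2.** *The chord mechanism is $\epsilon$-LDP and unbiased.*

*Proof.* By Lemma 1, $f(\cdot\mid x)$ has integral one for every $x$. Any two of these densities have ratio at most $e^\epsilon$. With probability $t$, the draw follows the law in Lemma 1 with $z=x$. Otherwise it has density $u^{-d/2}/I$, whose mean is zero by balance. Hence $\mathbb EY=t(1-b)x$. ∎

### 4.4 Analysis

The next lemma removes interaction from the problem.

**Lemma 3.** *For every $n$, we have $n\mathcal R_n\ge\inf_QJ(Q)$, where $Q$ ranges over all $\epsilon$-LDP mechanisms, biased or not.*

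*Proof.* See Appendix A.3.

**Theorem 4 (main result).** *Let $K$ be a convex body in any dimension, and suppose $\eta:=\sqrt V/r\le1/20$. Then for every $n\ge1$,*
$$(1-5\eta)V\ \le\ n\mathcal R_n\ \le\ J^*\ \le\ (1+6\eta)V.$$
*A chord mechanism attains the upper bound.*

*Proof.* See Appendix A.4.

**Range of budgets.** If $K$ lies in a ball of radius $R_K$, the constant density $\rho=h^2/|K|$ shows that $V\le5R_K^2h^2$. The hypothesis therefore holds whenever $e^\epsilon-1\ge(45R_K/r)^{d+2}$. For fixed $K$, both $J^*/V$ and $n\mathcal R_n/V$ tend to one as $\epsilon\to\infty$, uniformly in $n$.

**Weighted errors.** Any positive definite quadratic loss is covered by applying a linear map to $K$.

## 5 Restricting the Output Space

In this section $K$ is fixed and $\epsilon\to\infty$.

**Problem definition.** An $N$-output mechanism sends one of at most $N$ indices, and the server decodes index $j$ as $a_j\in\mathbb R^d$. In a *seeded* mechanism, the probabilities and the $a_j$ may depend on a random seed shared with the server. Privacy must hold for every seed, while bias and variance are averaged over the seed.

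A mechanism is of *RR type* if it quantizes the input to one of $N$ indices, possibly at random, and then applies randomized response. That is, it keeps the index with probability $\lambda/(\lambda+N)$ and otherwise sends a uniform index. The analytical mechanism of [4] has this form when its parameter $p_0$ equals $0$ or $p$.

**Randomized response.** With $P$ ranging over nonempty finite subsets of $\mathbb R^d$, define
$$g_{\rm q}=\inf_P(\#P)^{2/d}\int_{[0,1]^d}\operatorname{dist}(x,P)^2\,\mathrm dx,\qquad g_{\rm c}=\inf_P(\#P)^{2/d}\max_{x\in[0,1]^d}\operatorname{dist}(x,P)^2.$$
The first is Zador's constant. The second equals $(\theta_d/\omega)^{2/d}$, where $\theta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls [18].

**Theorem 5.** *The infimum of the worst-case variance of unbiased RR-type mechanisms, over all $N$, is*
$$(1+o(1))\,(g/\gamma)^{d/(d+2)}\,V,$$
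*where $g=g_{\rm c}$ without a seed and $g=g_{\rm q}$ with a seed.*

*Proof.* See Appendices A.5 and A.6.

The loss does not depend on the shape of $K$. Without a seed it equals $(1+2/d)^{d/(d+2)}\theta_d^{2/(d+2)}$. Finding the best leading constant for this design is thus equivalent to finding the sphere-covering density.

**Selecting $N$.** Let $J_N$ and $J_N^{\rm seed}$ be the infima of the worst-case variance over all unbiased $\epsilon$-LDP $N$-output mechanisms, without and with a seed.

**Theorem 6.** *Let $d\ge2$. There are $c,C>0$, depending only on $K$, such that for every fixed $k\ge C$ and $N=\lfloor k\lambda^{d/(d+2)}\rfloor$,*
$$1+c\,k^{-6}\ \le\ \liminf_{\epsilon\to\infty}\frac{J_N^{\rm seed}}V\ \le\ \limsup_{\epsilon\to\infty}\frac{J_N}V\ \le\ 1+C\,k^{-2/d}.$$

*Proof.* See Appendix A.7.

For small fixed $\delta$ and large $\epsilon$, a factor $1+\delta$ therefore takes $\frac d{d+2}\log_2\lambda+\Theta(\log(1/\delta))$ bits. The lower bound holds because balls cannot tile space, even with weights. Intervals do tile the line, and $g_{\rm q}=\gamma=1/12$ when $d=1$. So the restriction $d\ge2$ is necessary.

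## 6 Evaluation of the Constants

For the interval, substitute $R=1/\sin\phi$ with $0<\phi<\pi/2$. For the unit disk, substitute $R^2=1/(1-e^{-\ell})$ with $\ell>0$. This gives
$$A([-1,1])=\inf_\phi\frac{\phi^{2/3}}{3^{1/3}\sin^2\phi}\Big(\frac32-\frac{\sin2\phi}{4\phi}\Big),\qquad A(\text{disk})=\inf_\ell\sqrt{\frac\ell2}\Big(\frac2{1-e^{-\ell}}-\frac1\ell\Big).$$
The classical values are $\theta_1=1$, $\theta_2=2\pi/\sqrt{27}$ and, in the plane, $g_{\rm q}=5/(18\sqrt3)$ [18, 21]. The table gives numerical values of the resulting coefficients of $e^{-2\epsilon/(d+2)}$.

| Domain | Optimum | RR type, seeded | RR type, no seed |
|---|---|---|---|
| $[-1,1]$ | 1.222 | 1.222 | 1.763 |
| Unit disk | 1.505 | 1.510 | 2.340 |

On the interval, the variance formula in [3] gives $5/3$ for PM-sub and $2^{2/3}\approx1.587$ for the best PM. In high dimension, Rogers' bound $\theta_d=O(d\log d)$ [21] shows that both loss factors in Theorem 5 are $1+O(\log d/d)$.

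## 7 Conclusion

For large budgets, one explicit family of unbiased mechanisms attains the leading minimax error on every convex body. Bias and interaction do not improve that term. The asymptotic cost of randomized response is set by classical covering and quantization constants.

The results do not cover small budgets, and the exponents $6$ and $2/d$ in Theorem 6 do not match.

## A Deferred Proofs

### A.1 Proof of Proposition 1

Given a balanced ball, put $M=g^{d/(d+2)}I^{2/(d+2)}$ and $\rho=(g/(Mu))^{d/2}$. Then $\rho$ has mass $M$ and barycenter $m$. Thus $g\rho^{-2/d}=Mu$ and $q_\rho(x)=M(s^2+|x-m|^2)$, so $\Phi_g(\rho)=M(R^2+s^2)$. This proves $\inf\Phi_g\le g^{d/(d+2)}S(K)$.

Conversely, let $v>\inf\Phi_g$ and choose $\rho_0$ with $\Phi_g(\rho_0)<v$. Define
$$\rho_{j+1}=\big(g/(v-q_{\rho_j})\big)^{d/2}.$$
We have $\rho_1\le\rho_0$, and the update preserves order. The sequence therefore decreases, and it stays above $(g/v)^{d/2}$. Its limit satisfies $g\rho^{-2/d}+q_\rho=v$ on $K$.

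Let $M$ and $m$ be the mass and barycenter of $\rho$, and write $q_\rho(x)=M(s^2+|x-m|^2)$. With $R^2=v/M-s^2$, we get $Mu=v-q_\rho>0$ on $K$ and $\rho=(g/(Mu))^{d/2}$. The ball is therefore balanced, and $MR^2\le v$. Integrating $\rho$ gives $M=g^{d/(d+2)}I^{2/(d+2)}$. Hence $v=M(R^2+s^2)\ge g^{d/(d+2)}S(K)$. ∎

### A.2 Proof of Lemma 1

Write $y=z+\ell\theta$ with $|\theta|=1$ and $\ell>0$. Put $\beta=\langle z,\theta\rangle$ and $p=w^2/(1+w^2)$. The equation $\ell^2=w^2u(y)$ becomes
$$\ell^2+2p\beta\ell-p\,u(z)=0.$$
Along each ray inside the ball, $p=\ell^2/(u(z)-2\beta\ell)$ increases from $0$ to $1$. Indeed, its derivative has the sign of $u(z)-\beta\ell=R^2-\langle z,y\rangle>0$.

Let $\ell_\pm(p)$ be the solutions in the directions $\pm\theta$. The two roots of the quadratic are $\ell_+$ and $-\ell_-$, so
$$\ell_+\ell_-=p\,u(z),\qquad \ell_+-\ell_-=-2p\beta,\qquad \ell_+^2+\ell_-^2=2p\,u(z)+4p^2\beta^2.$$

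In polar coordinates, $u^{-d/2}\,\mathrm dy=w^d\,\ell^{-1}\mathrm d\ell\,\mathrm d\theta$. Average the contributions of $\theta$ and $-\theta$. For the integrands $1$, $y-z$ and $|y-z|^2$, the factor $F(w)w^d\,\mathrm d\theta$ is then multiplied, respectively, by
$$\begin{aligned}
\tfrac12\,\mathrm d\log(\ell_+\ell_-)&=\frac{\mathrm dp}{2p},\\
\tfrac12\,\theta\,\mathrm d(\ell_+-\ell_-)&=-2p\beta\theta\,\frac{\mathrm dp}{2p},\\
\tfrac14\,\mathrm d(\ell_+^2+\ell_-^2)&=\big(p\,u(z)+4p^2\beta^2\big)\frac{\mathrm dp}{2p}.
\end{aligned}$$
The unit sphere has area $d\,\omega$, and $\mathrm dp/(2p)=\mathrm dw/(w(1+w^2))$. This gives the formula for $Z$. It also shows that $w(Y)$ has density proportional to $F(w)w^{d-1}/(1+w^2)$, for every $z$.

The spherical averages of $\beta\theta$ and $\beta^2$ are $z/d$ and $|z|^2/d$. Hence
$$\mathbb EY-z=-\tfrac2d\,\mathbb E[p]\,z,\qquad \mathbb E|Y-z|^2=\mathbb E[p]\,u(z)+\tfrac4d\,\mathbb E[p^2]\,|z|^2.$$
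Under the density proportional to $w^{d-1}$ on $[0,\sqrt\kappa]$, the mean of $w^2$ is $\tau$. A nonincreasing reweighting cannot raise this mean. Thus $\mathbb Ep\le\tau$ and $\mathbb Ep^2\le\kappa\tau$. ∎

### A.3 Proof of Lemma 3

Fix a protocol with worst-case error $D/n$ and a finite set $G\subset K$. Draw the inputs $X_i$ independently from a prior on $G$.

Each client message multiplies the likelihood by a factor involving only that client's input and the transcript so far. The inputs therefore remain independent given the full transcript $T$. Consequently,
$$nD\ \ge\ \mathbb E\Big|\sum_i\big(X_i-\mathbb E[X_i\mid T]\big)\Big|^2=\sum_i\mathbb E\big|X_i-\mathbb E[X_i\mid T]\big|^2.$$
Some term is at most $D$. For that $i$, consider the mechanism that places its input in position $i$, simulates the other clients, and reports $\mathbb E[X_i\mid T]$. It is $\epsilon$-LDP and has average error at most $D$.

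This holds for every prior on $G$. The error vectors of $\epsilon$-LDP mechanisms with reports in $K$ form a convex subset of $\mathbb R^G$. By the separating hyperplane theorem, for each $\delta>0$ one mechanism has error at most $D+\delta$ at every point of $G$.

Take $G$ to be a $\delta$-net and round inputs to $G$. This gives $J(Q)\le(\sqrt{D+\delta}+\delta)^2$. Let $\delta\to0$. ∎

### A.4 Proof of Theorem 4

Let $g=\gamma\lambda^{-2/d}$. Let $K_\pm$ be the dilations of $K$ by $1\pm2\eta$ about the center of a largest inscribed ball. By convexity, $K_+$ contains the $2\eta r$-neighborhood of $K$, and $K$ contains the $2\eta r$-neighborhood of $K_-$. On $K_\pm$, the infimum of $\Phi_g$ is $(1\pm2\eta)^2V$.

**Upper bound.** Apply Proposition 1 on $K'=K_+$ with $v=(1+\eta^2)(1+2\eta)^2V$. Since $R\ge(1+2\eta)r$, we have $M\le v/R^2\le1.01\eta^2$.

Set $\kappa=(d+2)M/d\le3M$. Then $\sqrt\kappa R\le\sqrt{3v}\le2\eta r$, so $H(x)\subset K'$ for every $x\in K$. With these choices,
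$$\tau=M,\qquad \rho=\frac1{\lambda\omega(\kappa u)^{d/2}},\qquad Z\ge\frac{\omega\kappa^{d/2}}{1+\kappa}.$$
The common part $u^{-d/2}/(I+\lambda Z)$ of the density is therefore at most $(1+\kappa)\rho$. This gives $1-t\le2M$, and hence $t(1-b)\ge1-4M$. By Lemma 1,
$$\mathbb E|Y-x|^2\le M\big(u(x)+4\kappa R^2\big)+(1+\kappa)q_\rho(x)\le(1+5\kappa)v.$$
The variance of the report is at most this quantity divided by $(1-4M)^2$. Thus
$$\frac{J^*}V\le\frac{(1+2\eta)^2(1+\eta^2)(1+16\eta^2)}{(1-5\eta^2)^2}.$$
The right side is convex on $[0,1/20]$. It equals $1$ at $0$ and is below $1.3$ at $1/20$, so it is at most $1+6\eta$.

**Lower bound.** By Lemma 3, it suffices to show that $J(Q)<v\le V$ implies $v\ge(1-5\eta)V$.

Let $\mu$ be the largest measure below all the $Q_x$. Each $e^{-\epsilon}Q_x$ is such a lower bound, so
$$0\le P_x:=Q_x-\mu\le\lambda\mu.$$
Let $M>0$ be the mass of $\mu$, and place the origin at its barycenter. Then $v-q_\mu=Mu$, where $u(x)=R^2-|x|^2$ and $MR^2\le v$. We have $u>0$ on $K$, so $R\ge r$ and $M\le\eta^2$.

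The measure $P_x$ has mass $t:=1-M$, and its second moment about $x$ is at most $Mu(x)$. Set $\kappa=(d+2)M/(td)\le1/4$ and $F(w)=(1-w^2/\kappa)_+$. For $x\in K$,
$$\lambda\int F\Big(\frac{|y-x|}{\sqrt{u(x)}}\Big)\mu(\mathrm dy)\ \ge\ \int\Big(1-\frac{|y-x|^2}{\kappa u(x)}\Big)P_x(\mathrm dy)\ \ge\ t-\frac M\kappa=\frac{2t}{d+2}.\tag{1}$$

Fix $x_0\in K_-$. Multiply (1) by $|x-x_0|^2u(x)^{-d/2}$ and integrate over $x\in K_-$. Since $\sqrt\kappa R\le\sqrt{3v/t}\le2\eta r$, only points $y\in K$ contribute on the left.

For each such $y$, extend the $x$-integral to $|x|<R$ and apply Lemma 1 with $z=y$. Here $\tau=M/t$ and $Z\le2\omega\kappa^{d/2}/(d+2)$. The random point $X$ of that lemma satisfies
$$\mathbb E|X-x_0|^2=|y-x_0|^2-2b\langle y,y-x_0\rangle+\mathbb E|X-y|^2\le|y-x_0|^2+9\tau R^2.$$
Since $\tau R^2\le v/t$, we obtain
$$t\int_{K_-}|x-x_0|^2u(x)^{-d/2}\,\mathrm dx\le\lambda\omega\kappa^{d/2}\big(q_\mu(x_0)+9Mv/t\big).$$

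Define $\rho=t/(\lambda\omega(\kappa u)^{d/2})$ on $K_-$. The last inequality says $q_\rho\le q_\mu+9Mv/t$. Also $g\rho^{-2/d}=t^{-1-2/d}Mu\le t^{-3}Mu$. Therefore
$$(1-2\eta)^2V\le\Phi_g(\rho)\le t^{-3}(1+9M)\,v.$$
Using $M\le\eta^2$, we conclude that $v\ge(1-4\eta-12\eta^2)V\ge(1-5\eta)V$. ∎

### A.5 Limiting measures

This setup is used in both remaining lower bounds. Take finite-output mechanisms along a sequence $h\to0$ with $J(Q)/h^2\to v<\infty$.

For each seed $\zeta$, write $Q_{x,\zeta}=\mu_\zeta+P_{x,\zeta}$ with $0\le P_{x,\zeta}\le\lambda\mu_\zeta$, as in Appendix A.4. The measure $\mu_\zeta$ has at most $N$ atoms. For RR type, we choose $\mu_\zeta=(\lambda+N)^{-1}\sum_j\delta_{a_j}$.

Put $\nu_h=h^{-2}\,\mathbb E\mu_\zeta$. Then $q_{\nu_h}\le v+o(1)$ on $K$. So these measures are tight and have mass at most $v/r^2+o(1)$. In particular, the expected mass of $\mu_\zeta$ tends to zero.

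Along a subsequence, $\nu_h\to\nu$ weakly, and the quadratics $q_{\nu_h}$ converge uniformly on $K$ to some $q\ge q_\nu$. The function $f=v-q$ is concave and nonnegative on $K$. Uniformly in $x\in K$,
$$\mathbb E\int|y-x|^2P_{x,\zeta}(\mathrm dy)\le h^2\big(f(x)+o(1)\big).\tag{2}$$

**Lemma 7.** *Suppose that*
$$\nu(C)\ge(g/a)^{d/2}|C|\tag{3}$$
*for every closed cube $C$ in the interior of $K$ and every $a>\max_Cf$. Put $\rho=(g/f)^{d/2}$ on $K$. Then $\xi=\nu-\rho\,\mathrm dx$ is a nonnegative measure, and*
$$v\ge g^{d/(d+2)}S(K)+\min_Kq_\xi.$$

*Proof.* Lebesgue differentiation of (3) gives $\xi\ge0$. For $\beta>0$, let $\rho_\beta=(g/(f+\beta))^{d/2}\le\rho$. Then
$$g\rho_\beta^{-2/d}+q_{\rho_\beta}\le f+\beta+q-q_\xi=v+\beta-q_\xi.$$
Apply Proposition 1 and let $\beta\to0$. ∎

### A.6 Proof of Theorem 5

**Lower bound.** We verify (3). The mass of $P_{x,\zeta}$ is $\lambda/(\lambda+N)\to1$. By (2), for small $h$ the expected squared distance from any $x\in C$ to the nearest output is at most $ah^2$.

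Let $C^\beta$ be the closed $\beta$-neighborhood of $C$, and let $k_\zeta$ count the outputs in it. Replace all other outputs by a fixed $\beta$-net of $C$ with $k_0$ points. No point of $C$ becomes farther from the output set.

Without a seed, apply the definition of $g_{\rm c}$. With a seed, average over $x\in C$, and apply the definition of $g_{\rm q}$ and Jensen's inequality. In both cases,
$$ah^2\ge g\,|C|^{2/d}(\mathbb Ek_\zeta+k_0)^{-2/d}.$$
Since $\nu_h(C^\beta)=(1-o(1))h^d\,\mathbb Ek_\zeta$, we get $\nu(C^\beta)\ge(g/a)^{d/2}|C|$. Let $\beta\to0$ and apply Lemma 7.

**Upper bound.** Fix $g'>g$ and a set $P$ whose value in the definition of $g$ is below $g'$. For $\ell>0$, we first construct an unbiased quantizer of $\mathbb R^d$. Its variance is at most $g'\ell^2(\#P)^{-2/d}$, and it moves each input by $O(\ell)$.

*Without a seed,* let $\Lambda=\ell(P+\mathbb Z^d)$. Its covering radius $\varrho$ satisfies $\varrho^2\le g'\ell^2(\#P)^{-2/d}$. Given $x$, the function
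$$z\mapsto\operatorname{dist}(z,\Lambda)^2-|z-x|^2$$
is a locally finite minimum of affine functions and tends to $-\infty$. At a maximizer $z$, the optimality condition says that $x$ is a convex combination of the points of $\Lambda$ nearest to $z$. Round $x$ with these weights. The variance is $\operatorname{dist}(z,\Lambda)^2-|z-x|^2\le\varrho^2$, and the points used lie within $2\varrho$ of $x$.

*With a seed,* let $\pi$ send each point of $[0,1)^d$ to a nearest point of $P$. Extend it by $\pi(x+z)=\pi(x)+z$ for $z\in\mathbb Z^d$. The seed $U$ is uniform on $[0,1)^d$, and the index is $\pi(x/\ell+U)$. The reconstruction is
$$\ell\big(\pi(x/\ell+U)-U-\mathbb E[\pi(U)-U]\big).$$
For every $x$, its error has the law of $\ell(\pi(U)-U)$ after centering. This gives the claimed properties.

Now take a continuous positive $\rho$ on $K$. Cut $K$ by a grid into small convex pieces $K_i$, and let $\rho_i$ be a value of $\rho$ on $K_i$. On $K_i$, use the quantizer with $\ell_i=h(\#P/\rho_i)^{1/d}$. Its variance is at most $h^2g'\rho_i^{-2/d}$. Its reconstruction points lie within $O(h)$ of $K_i$, in a periodic set of density at most $\rho_ih^{-d}$.

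Let $b_1,\dots,b_N$ be all the reconstruction points, and let $\bar b$ be their average. Then $N=O(h^{-d})$, so $t=\lambda/(\lambda+N)=1-O(h^2)$. Apply randomized response and decode index $j$ as $(b_j-(1-t)\bar b)/t$. This is unbiased, and the decoded value differs from $b_j$ by $O(h^2)$. Since $\lambda^{-1}=h^{d+2}$, the variance at $x\in K_i$ is at most
$$h^2\Big(g'\rho_i^{-2/d}+\sum_l\rho_l\int_{K_l}|y-x|^2\,\mathrm dy+o(1)\Big).$$
Refine the grid, let $g'\to g$, and choose $\rho$ by Proposition 1. ∎

### A.7 Proof of Theorem 6

Let $B(x,a)$ denote the closed ball of center $x$ and radius $a$.

**Lemma 8.** *Let $d\ge2$ and $k\ge1$. Let $\sigma$ be a finitely supported nonnegative measure with at most $k$ atoms in $B(0,2)$, and put $\varphi(x)=\sigma(B(x,1))$. Then $\int_{B(0,6)}|\varphi-1|\ge c_dk^{-3}$ for some $c_d>0$.*

*Proof.* We may assume the integral is at most $\omega/2$. Then $\sigma(B(0,5))\le6^d+1$ and $\sigma(B(0,2))\ge1/2$. So some atom $y_0\in B(0,2)$ has weight at least $\alpha=1/(2k)$.

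For a unit vector $\theta$ and $0<s\le1/2$, put $x_\pm=y_0+(1\pm s)\theta$. The atom $y_0$ counts in $\varphi(x_-)$ but not in $\varphi(x_+)$. An atom $y_0+z$ does the reverse only if
$$|(1+s)\theta-z|\le1<|(1-s)\theta-z|.$$
Such an atom lies in $B(0,5)$. Expanding the squares gives $\langle\theta,z\rangle>1$, $1<|z|\le3$ and $\big||z|^2-2\langle\theta,z\rangle\big|\le5s$.

Thus $\langle\theta,z/|z|\rangle$ lies in a fixed interval of length at most $5s$. For uniform $\theta$ and $d\ge2$, this has probability $O(\sqrt s)$. Hence
$$\mathbb E_\theta[\varphi(x_-)-\varphi(x_+)]\ge\alpha-O(\sqrt s)\ge\alpha/2\qquad\text{for }s\le c\alpha^2.$$
The difference is at most $|\varphi(x_-)-1|+|\varphi(x_+)-1|$. Integrating over $s$ in polar coordinates gives the lemma. ∎

**Upper bound.** Let $0<\delta\le1$, and take $\epsilon$ large enough for Theorem 4. Round each coordinate of the chord report without bias to a grid of mesh $\ell=2\sqrt{\delta V/d}$. This preserves privacy and adds at most $\delta V$ to the variance.

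The original reports lie in a translate of $1.12K$. The grid cubes centered at the rounded reports lie within $\frac32\ell\sqrt d\le0.15r$ of that set. So the number of outputs is at most
$$1.27^d|K|\ell^{-d}\le|K|\big(d/(\delta V)\big)^{d/2}=O(\delta^{-d/2}h^{-d}).$$
Choose $\delta$ of order $k^{-2/d}$.

**Lower bound.** Use Appendix A.5 along a sequence attaining the lower limit. Write $A=A(K)$. We may assume $v\le2A$. Constants below depend only on $K$.

*Step 1: a slack inequality.* Fix a closed cube $C$ in the interior of $K$ and a positive number $a\ge\max_Cf$. Put $\Delta^2=(d+2)a/d$ and $B_x=B(x,h\Delta)$. Define
$$E_\zeta(x)=\int\big|h^2\Delta^2-|y-x|^2\big|\ \big|P_{x,\zeta}-\lambda\mathbf 1_{B_x}\mu_\zeta\big|(\mathrm dy).$$
Since $0\le P_{x,\zeta}\le\lambda\mu_\zeta$, we have
$$E_\zeta(x)=\int\big(|y-x|^2-h^2\Delta^2\big)P_{x,\zeta}(\mathrm dy)+\lambda\int\big(h^2\Delta^2-|y-x|^2\big)_+\mu_\zeta(\mathrm dy).$$
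Integrate over $x\in C$ and the seed. Use (2) and the identity $\int(\Delta^2-|x|^2)_+\,\mathrm dx=2\omega\Delta^{d+2}/(d+2)$. This gives
$$0\le\limsup_{h\to0}h^{-2}\int_C\mathbb EE_\zeta(x)\,\mathrm dx\le\frac{2a}d\Big((a/\gamma)^{d/2}\nu(C)-|C|\Big).\tag{4}$$
In particular, Lemma 7 applies with $g=\gamma$.

*Step 2: near-optimality makes the slack small.* Take any $\delta$ with $v-A<\delta\le2A$. Lemma 7 gives a point $x_*$ with $q_\xi(x_*)\le\delta$. Of two fixed disjoint closed cubes in the interior of $K$, one is at distance at least a constant from $x_*$. Call it $C_0$. Then $\xi(C_0)=O(\delta)$.

Since $\int_K\rho\le2A/r^2$, the maximum of $f$ is at least a positive constant. By concavity, $f$ is bounded below by a positive constant on $C_0$. Also $f\le2A$.

Divide $C_0$ into equal subcubes $C$, and use $a=\max_Cf$ on each. Sum (4) over them, writing $\nu=\rho\,\mathrm dx+\xi$. The terms with $\xi$ total $O(\delta)$. The other terms total at most $\delta$ if the subdivision is fine enough, by continuity of $f$. So, for small $h$,
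$$\int_{C_0}\mathbb EE_\zeta(x)\,\mathrm dx=O(\delta h^2).$$

*Step 3: small slack gives an approximate tiling.* Consider the shell of points $y$ with $\big|h^2\Delta^2-|y-x|^2\big|\le h^2\sqrt\delta$. Outside it, the measure $|P_{x,\zeta}-\lambda\mathbf 1_{B_x}\mu_\zeta|$ has mass at most $E_\zeta(x)/(h^2\sqrt\delta)$. Inside it, that measure is at most $\lambda\mu_\zeta$.

For small $h$, each $y$ lies in the shells of a set of points $x\in C_0$ of volume $O(\sqrt\delta\,h^d)$. The expected mass of $\lambda\mu_\zeta$ is $O(h^{-d})$. The mass of $P_{x,\zeta}$ tends to one in mean. Hence, for small $h$,
$$\mathbb E\int_{C_0}\big|\lambda\mu_\zeta(B_x)-1\big|\,\mathrm dx=O(\sqrt\delta).\tag{5}$$

*Step 4: few outputs prevent a tiling.* Pack each subcube with disjoint balls of radius $6h\Delta$. For small $h$, there are at least $ch^{-d}$ balls in total. Since $N\le kh^{-d}$, for every seed at least half of them contain $O(k)$ atoms of $\mu_\zeta$. By Lemma 8 and rescaling, each of these contributes at least $c'h^dk^{-3}$ to the integral in (5).

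Thus $\delta\ge c''k^{-6}$. Letting $\delta$ decrease to $v-A$ proves the theorem. ∎
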